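# Metric Entropy and the Complexity of Stochastic Approximation for Fixed Point Problems on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate how many noisy observations are needed to find the fixed point of a weakly contractive mapping on a compact convex subset $G$ of a Hilbert space. The set $G$ and the contraction modulus $\phi$ are known, and $\phi(t)/t$ is nondecreasing and at most $1/2$. The errors are martingale differences with variance at most $\sigma^2$ in each direction, so white noise is allowed. For small root mean square accuracy $\varepsilon$, and up to absolute factors in $\varepsilon$, the optimal number of observations is

$$\frac{\sigma^2}{\varepsilon^2\phi(\varepsilon)^2}\,\sup\left\{r^2\mathcal E(r):\sqrt{\varepsilon\phi(\varepsilon)}\le r\le\varepsilon\right\}$$

within a factor of order $\ln^2(\varepsilon/\phi(\varepsilon))$. Here $\mathcal E$ is the local metric entropy of $G$. Two sets with entropies of the same order attain the two ends of this range. We obtain exact orders for orthosymmetric quadratically convex sets, and for sets with $\mathcal E(r)\asymp r^{-p}$, $p\ne2$. The rate changes its form at $p=2$. For nonexpansive self-mappings and $\mathcal E(r)\asymp r^{-p}$ with any $p>0$, a root mean square residual $\eta$ requires a number of observations of exact order $\eta^{-2-p}$.

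**Keywords:** Hilbert Spaces; Stochastic Approximation; Weakly Contractive Operators; Nonexpansive Operators; White Noise; Metric Entropy; Minimax Estimates of Convergence Rate

## 1. Introduction

Let $H$ be a real separable Hilbert space and $G\subset H$ a compact convex set of diameter $D>0$. We consider the equation

$$x=Tx, \tag{1.1}$$

in which $T:G\to H$ has a fixed point $x^*\in G$ but can be evaluated only with random errors. The question is how many evaluations are needed to approximate $x^*$, and how this number depends on $G$ and on the strength of the contraction.

**Definition 1.1.** A *modulus* is a continuous function $\phi$ on $[0,\infty)$ such that $\delta(t)=\phi(t)/t$ is nondecreasing for $t>0$, with values in $(0,1/2]$. The class $C_\phi$ consists of the mappings $T:G\to H$ that have a fixed point and are weakly contractive [1] with this modulus:

$$\|Tx-Ty\|\le\|x-y\|-\phi(\|x-y\|),\qquad x,y\in G. \tag{1.2}$$

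We put $F=I-T$, $\psi(t)=t\phi(t)$ and $\rho(t)=\sqrt{\psi(t)}$. Then $\rho(t)\le t$ and

$$\psi(\lambda t)\ge\lambda^2\psi(t),\qquad\lambda\ge1. \tag{1.3}$$

**Remark 1.2.** Requiring $\delta$ to be monotone costs at most a factor 2 in $\phi$. Let $\phi$ be continuous with $0<\phi(t)\le t/2$ for $t>0$, and put $\phi^*(t)=t\sup_{s\le t}\phi(s)/s$. A segment of length $t\ge s$ contains at least $t/(2s)$ consecutive pieces of length $s$. Hence $C_{\phi^*}\subset C_\phi\subset C_{\phi^*/2}$.

Alber, Chidume and Li [2] studied the process $x_{k+1}=Pr_G(x_k-\alpha_k(Fx_k+\xi_k))$, where $Pr_G$ is the metric projection. They obtained upper estimates of its error for independent centered errors with $E\|\xi_k\|^2\le C_1$. Those estimates do not involve the geometry of $G$. If each of $d$ coordinates has an error of variance $\sigma^2$, then $C_1=d\sigma^2$, and the estimates become empty as $d\to\infty$.

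We bound the variance only in each separate direction. Let $\{\mathcal A_k\}$ be a filtration. An observation at an $\mathcal A_k$-measurable point $x_k\in G$ is the family

$$Y_k(h)=\langle Fx_k,h\rangle+\xi_k(h),\qquad h\in H, \tag{1.4}$$

where $\xi_k(h)$ is linear in $h$, is $\mathcal A_{k+1}$-measurable, and satisfies, with $\sigma>0$,

$$E[\xi_k(h)\mid\mathcal A_k]=0,\qquad E[\xi_k(h)^2\mid\mathcal A_k]\le\sigma^2\|h\|^2. \tag{1.5}$$

This includes the errors of [2]. It also includes *white noise*, for which the $\xi_k(e_j)$ are independent $\mathcal N(0,\sigma^2)$ variables for an orthonormal basis $\{e_j\}$. Each of our methods uses only vectors $h$ from a fixed finite-dimensional subspace. There, by linearity, (1.5) holds also for bounded $\mathcal A_k$-measurable $h$.

**Definition 1.3.** A *method* knows $G,\phi,\sigma$. It chooses $x_1,\dots,x_n$ successively, using earlier observations and possibly randomization, and returns $\hat x\in G$. Put

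$$R_n=\inf_{\text{methods}}\ \sup_{T\in C_\phi,\ \xi}E\|\hat x-x^*\|^2,\qquad N(\varepsilon)=\min\{n\ge0:R_n\le\varepsilon^2\},$$

where $\xi$ runs over all errors satisfying (1.5).

**Definition 1.4.** The *local entropy* $\mathcal E(r)$ is the logarithm of the largest number of points of $G$ whose mutual distances lie in $[r,4r]$. Put

$$V(\varepsilon)=\sup_{\rho(\varepsilon)\le r\le\varepsilon}r\sqrt{\mathcal E(r)},\qquad\sigma_\varepsilon^2=\sigma^2+\varepsilon^2\ln^2\frac{2D}{\varepsilon}.$$

The letters $c,C$ denote positive absolute constants, which may change from line to line. Our main result, Theorem 5.1, says that for every $G$, every modulus and all $0<\varepsilon\le D$,

$$N\Big(\frac{\varepsilon}{800}\Big)\ge\frac{\sigma^2V(\varepsilon)^2}{2\psi(\varepsilon)^2},\qquad N(200\varepsilon)\le C\,\frac{\sigma_\varepsilon^2V(\varepsilon)^2}{\psi(\varepsilon)^2}\,\ln^2\frac1{\delta(\varepsilon)}. \tag{1.6}$$

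Note that $\sigma_\varepsilon\to\sigma$ as $\varepsilon\to0$. Thus the cost of accuracy $\varepsilon$ depends on the size of $G$ at all scales down to $\sqrt{\varepsilon\phi(\varepsilon)}$. In degenerate problems, where $\delta(\varepsilon)\to0$, these scales are much finer than $\varepsilon$.

For an arbitrary set the logarithmic gap in (1.6) remains, and we show that the order of the entropy cannot close it. We do close it for power entropies with exponent other than 2 and for orthosymmetric quadratically convex sets. We count observations only, and make no claim of computational efficiency for the general method.

Recent rates for stochastic fixed point problems, for example [3-6], concern errors that lie in the space and are measured by its norm. For constant mappings our problem is the estimation of a point of $G$. Its rate is governed by the entropy at the single scale $\varepsilon$. This goes back to Le Cam and Birgé and was proved for convex sets in the Gaussian model by Neykov [7]. For quadratically convex sets see [8].

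The closest results on equations concern linear operators. Tsitsiklis and Van Roy [9] showed that projecting a $q$-contraction on a subspace multiplies the squared approximation error by at most $(1-q^2)^{-1}$. Mou, Pananjady and Wainwright [10], who also use directional variance bounds, proved that such a factor is statistically unavoidable. The scale $\rho(\varepsilon)$ is a nonlinear counterpart of this factor. Duan, Wang and Wainwright [11] found minimax rates for linear Bellman equations over kernel classes, in a different sampling model. A change of rate at entropy exponent 2 is also known in online regression [12]. We know of no earlier two-sided estimates for nonlinear fixed point problems in terms of both $G$ and $\phi$.

## 2. Auxiliary Inequalities

**Lemma 2.1.** *Let $T\in C_\phi$, and let $K\subset G$ be a closed convex set containing $x^*$. For $z\in H$ put $x=Pr_Kz$ and $g=z-Tx$. Then for all $s\in H$*

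$$2\langle g,z-s\rangle\ge\psi(\|x-x^*\|)+\tfrac12\|g\|^2-2\|s-x^*\|^2. \tag{2.1}$$

**Proof.** Put $t=\|x-x^*\|\le\|z-x^*\|$. Then

$$2\langle g,z-x^*\rangle=\|g\|^2+\|z-x^*\|^2-\|Tx-x^*\|^2\ge\|g\|^2+t^2-(t-\phi(t))^2\ge\|g\|^2+\psi(t).$$

Add the inequality $2\langle g,x^*-s\rangle\ge-\frac12\|g\|^2-2\|s-x^*\|^2$. □

For a finite set $S\subset H$, let $w(S)=E\max_{s\in S}\langle\gamma,s\rangle$ be its Gaussian width, where $\gamma$ is a standard Gaussian vector in the span of $S$. A set is *$r$-separated* if its mutual distances are at least $r$. We use Sudakov's inequality, a standard consequence of Gaussian concentration, and Talagrand's majorizing measure theorem, in the following forms.

**Lemma 2.2.** [13,14] *Let $S\subset H$ be finite.*

*i) If $S$ is $r$-separated, then $r\sqrt{\ln|S|}\le Cw(S)$.*

*ii) If $S=S_1\cup\dots\cup S_M$, then $w(S)\le\max_iw(S_i)+C\operatorname{diam}(S)\sqrt{\ln M}$.*

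*iii) There are successively finer partitions $\mathcal X_0=\{S\},\mathcal X_1,\dots$ of $S$, with $|\mathcal X_j|\le2^{2^j}$, such that*

$$\sum_{j\ge0}2^{j/2}\operatorname{diam}X_j(s)\le Cw(S),\qquad s\in S, \tag{2.2}$$

*where $X_j(s)$ is the cell of $\mathcal X_j$ containing $s$.*

Let $w(r,R)$ be the supremum of $w(S)$ over the $r$-separated sets $S\subset G$ of diameter at most $R$. Put $W(\varepsilon)=w(\rho(\varepsilon),4\varepsilon)$.

**Lemma 2.3.** *The function $\mathcal E$ is nonincreasing, and $\mathcal E\ge\ln2$ on $(0,D]$. For $\varepsilon>0$ and $\lambda\ge1$,*

$$W(\lambda\varepsilon)\le\lambda W(\varepsilon),\qquad w(\rho(\varepsilon),256\varepsilon)\le CW(\varepsilon), \tag{2.3}$$

$$cV(\varepsilon)\le W(\varepsilon)\le C\sum_{j\ge0:\ r_j\le\varepsilon}r_j\sqrt{\mathcal E(r_j)},\qquad r_j=2^j\rho(\varepsilon). \tag{2.4}$$

**Proof.** A homothety of ratio $1/\lambda$ centered in $G$ maps $G$ into itself. This gives the monotonicity of $\mathcal E$ and, with (1.3), the first inequality of (2.3). For $r\le D$ the set $G$ contains two points at distance $r$. The left inequality of (2.4) follows from Lemma 2.2 i).

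Let $S\subset G$ have diameter at most $4s$. A maximal $s$-separated subset of $S$ has at most $e^{\mathcal E(s)}$ points. The balls of radius $s$ around them cover $S$. By Lemma 2.2 ii),

$$w(r,4s)\le w(r,2s)+Cs\sqrt{\mathcal E(s)}. \tag{2.5}$$

The same lemma, applied to singletons, gives $w(r,4r)\le Cr\sqrt{\mathcal E(r)}$. Take $r=r_0$ and apply (2.5) with $s=r_1,r_2,\dots$, up to the first $r_j$ exceeding $\varepsilon$. By monotonicity of $\mathcal E$, the last term $r_j\sqrt{\mathcal E(r_j)}$ is at most twice the preceding one. This proves (2.4).

Finally, apply (2.5) with $s=2\varepsilon,4\varepsilon,\dots,64\varepsilon$ and use $\varepsilon\sqrt{\mathcal E(\varepsilon)}\le CW(\varepsilon)$. This gives the second inequality of (2.3). □

The next lemma combines restarts, as in [15], with the majority rule of [16]. We write $B(y,R)$ for a closed ball.

**Lemma 2.4.** *Let $0<\varepsilon\le D$ and $t_i=2^i\varepsilon$. Suppose that for each $i\ge0$ with $t_i\le D$ and each $y\in G$ there is a procedure such that:*

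*1) it uses at most $M(4^{-i}\sigma^2+\varepsilon^2)$ observations and returns $y'\in G\cap B(y,120t_i)$;*

*2) if $\|y-x^*\|\le120t_i$, then, conditionally on the past, $P(\|y'-x^*\|>20t_i)\le1/8$.*

*Then $N(200\varepsilon)\le CM\sigma_\varepsilon^2$.*

**Proof.** Let $J$ be the largest $i$ with $t_i\le D$. Start from any center $y\in G$ and perform stages $i=J,\dots,0$. At stage $i$, run the procedure $l=6(i+1)$ times from the current center. The new center is the first output having more than half of the outputs within distance $40t_i$. If there is none, take the first output.

Call the stage successful if more than half of its outputs lie in $B(x^*,20t_i)$. The new center is then within $60t_i$ of $x^*$, as the next stage requires. Given that all earlier stages succeeded, stage $i$ fails with probability at most $2^l8^{-l/2}=8^{-i-1}$.

If the first failure occurs at stage $i$, the final error is at most $120t_i+\sum_{j\le i}120t_j\le360t_i$. Hence the last center satisfies

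$$E\|\hat x-x^*\|^2\le(60\varepsilon)^2+\sum_{i\ge0}8^{-i-1}(360t_i)^2\le(200\varepsilon)^2.$$

The total number of observations is at most $\sum_{i\le J}6(i+1)M(4^{-i}\sigma^2+\varepsilon^2)\le CM\sigma_\varepsilon^2$. □

For a given method under white noise, let $P_T$ be the joint law of its observations and its internal randomness.

**Lemma 2.5.** *Let $T,T',T_1,\dots,T_M$ be continuous mappings of $G$ into a finite-dimensional subspace. The Kullback-Leibler divergence is*

$$KL(P_T\|P_{T'})=\frac1{2\sigma^2}\sum_{k=1}^nE_T\|Tx_k-T'x_k\|^2. \tag{2.6}$$

*If $\|T_jx-T'x\|\le\Delta$ for all $j$ and $x$, and the events $\Omega_1,\dots,\Omega_M$ are disjoint, then*

$$\frac1M\sum_jP_{T_j}(\Omega_j)\le M^{-1/2}\exp\frac{n\Delta^2}{2\sigma^2}. \tag{2.7}$$

**Proof.** Given the past, the laws of the $k$-th observation are shifts of one Gaussian law. Formula (2.6) is therefore the chain rule. Successive conditioning gives $E_{T'}(dP_{T_j}/dP_{T'})^2\le e^{n\Delta^2/\sigma^2}$. By the Cauchy-Schwarz inequality, $P_{T_j}(\Omega_j)\le e^{n\Delta^2/(2\sigma^2)}P_{T'}(\Omega_j)^{1/2}$ and $\sum_jP_{T'}(\Omega_j)^{1/2}\le\sqrt M$. □

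## 3. Mean Square Convergence of Chained Stochastic Approximations

The algorithm of this section arranges multiplicative weights along a tree, as in the prediction methods of [17,18]. Since the errors have only two moments, we replace the exponential by Catoni's polynomial $\chi(u)=1+u+u^2/2$ [19]. It satisfies $\chi(u)\ge1+u$ for $u\ge0$ and $\chi(u)\ge e^u$ for $u\le0$. Hence

$$\ln\chi(u)\ge u-u^2/2,\qquad u\in\mathbb R. \tag{3.1}$$

Fix a finite set $S\subset G$, an integer $m\ge1$ and a number $\bar\sigma>0$. The partitions of Lemma 2.2 iii) form a tree, in which equal cells at different levels count as different nodes. We end each branch at its first singleton. By (2.2) the tree is finite.

At time $k$, each node $X$ carries a point $x_k^X\in\operatorname{conv}X$. A leaf $\{s\}$ carries $s$. Any other node $X\in\mathcal X_j$ has probability weights $\omega_k(X')$ on its children $X'$, initially uniform, and the step-parameter $\alpha_X=2^{j/2}/(\bar\sigma\sqrt m\operatorname{diam}X)$. We compute

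$$x_k^X=\sum_{X'}\omega_k(X')x_k^{X'} \tag{3.2}$$

from the leaves upward and make one observation, at $x_k=x_k^S$. Then we update all weights by

$$\zeta_k(X')=\alpha_XY_k(x_k^X-x_k^{X'}),\qquad\omega_{k+1}(X')=\frac{\omega_k(X')\chi(\zeta_k(X'))}{\sum_{X''}\omega_k(X'')\chi(\zeta_k(X''))}, \tag{3.3}$$

where $X''$ runs over the children of $X$.

**Lemma 3.1.** *If $\sigma^2+\|Fx\|^2\le\bar\sigma^2$ on $\operatorname{conv}S$, then for every $s\in S$*

$$\frac1m\sum_{k=1}^mE\langle Fx_k,x_k-s\rangle\le\frac{C\bar\sigma\,w(S)}{\sqrt m}.$$

**Proof.** Fix $X\in\mathcal X_j$ and a child $X'$. By (3.2), $\sum_{X''}\omega_k(X'')\zeta_k(X'')=0$. So the denominator in (3.3) equals $1+\frac12\sum_{X''}\omega_k(X'')\zeta_k(X'')^2$. Take logarithms in (3.3) and sum over $k$. Using (3.1), $\omega_{m+1}(X')\le1$ and $\omega_1(X')\ge2^{-2^{j+1}}$, we obtain

$$\sum_k\zeta_k(X')\le2^{j+1}\ln2+\frac12\sum_k\Big(\zeta_k(X')^2+\sum_{X''}\omega_k(X'')\zeta_k(X'')^2\Big).$$

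By (1.5), every child satisfies $E[\zeta_k(X'')^2\mid\mathcal A_k]\le(\alpha_X\bar\sigma\operatorname{diam}X)^2=2^j/m$. Take expectations and divide by $\alpha_X$:

$$\sum_kE\langle Fx_k,x_k^X-x_k^{X'}\rangle\le3\bar\sigma\sqrt m\,2^{j/2}\operatorname{diam}X.$$

Add these inequalities along the branch from $S$ to $\{s\}$ and apply (2.2). □

**Theorem 3.2.** *For every compact convex $G$, every modulus $\phi$ and all $0<\varepsilon\le D$,*

$$N(200\varepsilon)\le C\,\frac{\sigma_\varepsilon^2\,W(\varepsilon)^2}{\psi(\varepsilon)^2}.$$

**Proof.** We construct the procedure required in Lemma 2.4. Put $t=2^i\varepsilon$ and $K=G\cap B(y,120t)$. Let $S$ be a maximal $\rho(t)$-separated subset of $K$. By (2.3), $w(S)\le C2^iW(\varepsilon)$.

Run (3.2)-(3.3) with $\bar\sigma^2=\sigma^2+(480t)^2$. Choose $\kappa$ uniformly in $\{1,\dots,m\}$ and return a point $y'\in S$ nearest to $x_\kappa$. Since $x_\kappa\in K$, we have $\|y'-x_\kappa\|\le\rho(t)\le t$.

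Suppose that $x^*\in K$. Then $\|Fx\|\le2\|x-x^*\|\le480t$ on $K$, and some $s\in S$ satisfies $\|s-x^*\|^2\le\psi(t)$. Lemma 2.1 with $z=x_k$ and Lemma 3.1 give

$$E\psi(\|x_\kappa-x^*\|)\le2\psi(t)+\frac{C\bar\sigma2^iW(\varepsilon)}{\sqrt m}.$$

Since $\psi(t)\ge4^i\psi(\varepsilon)$, the right side is at most $3\psi(t)$ for an integer

$$m\le C(4^{-i}\sigma^2+\varepsilon^2)\,W(\varepsilon)^2/\psi(\varepsilon)^2.$$

Rounding $m$ upward is harmless, because $\varepsilon W(\varepsilon)/\psi(\varepsilon)\ge c$ by Lemma 2.3. By (1.3) and Markov's inequality, $P(\|x_\kappa-x^*\|\ge19t)\le3/361<1/8$. Thus Lemma 2.4 applies.

All centers after the first belong to nets, so only finitely many sets $S$ can occur. The whole method therefore works in a fixed finite-dimensional subspace. □

**Remark 3.3.** Inequality (1.2) was used only with $y=x^*$. The upper estimate holds for all Borel mappings having this one-point property.

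## 4. Lower Estimates for Arbitrary Methods

We construct mappings for which one coordinate of $x^*$, of size comparable to $\varepsilon$, affects the observations only when the other coordinates have been located much more precisely.

Fix $0<\varepsilon\le D$. In this section $\delta,\phi,\psi$ denote the values of these functions at $\varepsilon$. Suppose that we are given:

1) a unit vector $e$ and a finite-dimensional subspace $L\perp e$;

2) a closed convex set $K\subset G\cap(\mathbb Re\oplus L)$ with $\operatorname{diam}K\le\varepsilon/2$;

3) a self-adjoint operator $A$ on $L$ with $2\delta I\le A\le I$.

Write $\|u\|_A^2=\langle Au,u\rangle$. For $u,v\in L$ and $|\theta|\le\varepsilon/100$, define

$$b_v(u)=\max\{0,\ 1-30\,\psi^{-1/2}\|u-v\|_A\},$$

$$U_{v,\theta}(te+u)=\big((1-2\delta)t+2\delta\theta\,b_v(u)\big)e+u-A(u-v),$$

$$T_{v,\theta}=Pr_K\circ U_{v,\theta}\circ Pr_K. \tag{4.1}$$

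**Lemma 4.1.** *The mapping $T_{v,\theta}:G\to G$ satisfies (1.2). If $\theta e+v\in K$, then this is its fixed point.*

**Proof.** Consider two arguments of $U_{v,\theta}$ with difference $t'e+u'$. We have $2\delta\theta^2\cdot900/\psi\le1/4$. By convexity of the square, the squared distance between their images is at most

$$(1-2\delta)t'^2+\tfrac14\|u'\|_A^2+\|(I-A)u'\|^2.$$

Since $\delta\le1/2$, the convex function $(1-a)^2+a/4$ is at most $(1-\delta)^2$ at $a=2\delta$ and at $a=1$, and hence on $[2\delta,1]$. Thus $U_{v,\theta}$ has Lipschitz constant at most $1-\delta$, and

$$\|T_{v,\theta}x-T_{v,\theta}y\|\le(1-\delta)\min\{\|x-y\|,\varepsilon/2\}.$$

For $\|x-y\|\le\varepsilon$, (1.2) follows from the monotonicity of $\delta(t)$. For $\|x-y\|\ge\varepsilon$, it follows from $\phi(t)\le t/2$. The last assertion holds because $b_v(v)=1$. □

Write $P_{v,\theta}$ for the law $P_T$ with $T=T_{v,\theta}$, and $u_k$ for the $L$-component of $Pr_Kx_k$.

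**Lemma 4.2.** *Let $\mathcal V\subset L$ be finite. For each $v\in\mathcal V$, let $\theta_0(v)$ and $\theta_1(v)=\theta_0(v)+\varepsilon/200$ lie in $[-\varepsilon/100,\varepsilon/100]$, with $\theta_i(v)e+v\in K$. Suppose that a method with $n$ observations satisfies*

$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}P_{v,0}\big(b_v(u_k)>0\big)\le\pi\quad(k\le n),\qquad\pi n\phi^2\le100\sigma^2. \tag{4.2}$$

*Then its mean square error exceeds $(\varepsilon/800)^2$ for one of the mappings $T_{v,\theta_i(v)}$.*

**Proof.** We have $\|T_{v,0}x_k-T_{v,\theta}x_k\|\le\phi\,b_v(u_k)/50$. By (2.6) and (4.2), for each $i$ the average over $v$ of $KL(P_{v,0}\|P_{v,\theta_i(v)})$ is at most $1/50$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/10$.

Let $\Omega_{v,i}$ be the event $\|\hat x-\theta_i(v)e-v\|\ge\varepsilon/400$. One of $\Omega_{v,0},\Omega_{v,1}$ always occurs. Hence the average over $v$ of $\sum_iP_{v,\theta_i(v)}(\Omega_{v,i})$ is at least $4/5$. For some $v$ and $i$, the mean square error is therefore at least $\frac25(\varepsilon/400)^2$. □

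**Theorem 4.3.** *For every compact convex $G$, every modulus and all $0<\varepsilon\le D$,*

$$N(\varepsilon/800)\ge\frac{\sigma^2V(\varepsilon)^2}{2\psi(\varepsilon)^2}.$$

*This holds even if only self-mappings of $G$ and only white noise are allowed.*

**Proof.** Fix $r\in[\rho(\varepsilon),\varepsilon]$ and a set $S\subset G$ of $\exp\mathcal E(r)$ points with mutual distances in $[r,4r]$. Choose $y\in G$ and a unit vector $e$ with $y+\frac\varepsilon2e\in G$. The numbers $\langle s,e\rangle$, $s\in S$, lie in an interval of length $4r$. So they vary by at most $r/20$ on some $S'\subset S$ with $|S'|\ge|S|/80$.

Fix $s_0\in S'$ and move the origin to $(s_0+9y)/10$. By convexity, the points

$$\frac{s-s_0}{10}+\frac{i\varepsilon}{200}\,e,\qquad s\in S',\quad i=0,1,$$

belong to $G$. Their convex hull $K$ has diameter at most $0.4r+\varepsilon/200\le\varepsilon/2$.

Write these points as $\theta_i(v)e+v$ with $v\perp e$. Let $\mathcal V$ be the set of the vectors $v$ and $L$ its span. Then $|\theta_i(v)|\le\varepsilon/100$ and $\|v\|\le0.4r$. Distinct points of $S'$ give vectors $v$ at distance at least $(r-r/20)/10>r/15$.

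Take $A=aI$ with $a=\max\{2\delta,\psi/r^2\}$. Since $\psi\le r^2\le\varepsilon^2$, we have $a\le1$ and $a\le2\psi/r^2$. If $b_v(u)>0$, then $\|u-v\|<r/30$. So for each $k$ the events in (4.2) are disjoint. Moreover,

$$\|T_{v,0}x-T_{0,0}x\|\le a\|v\|\le\psi/r,\qquad x\in G.$$

Let $n\le\sigma^2r^2\mathcal E(r)/(2\psi^2)$. By (2.7), the first condition of (4.2) holds for every method with $\pi=9\exp(-\mathcal E(r)/4)$. Since $\phi\le\psi/r$,

$$\pi n\phi^2/\sigma^2\le4.5\,\mathcal E(r)\exp(-\mathcal E(r)/4)<7.$$

Lemma 4.2 gives $R_n>(\varepsilon/800)^2$. It remains to take the supremum over $r$. □

**Remark 4.4.** Compactness is necessary for uniform convergence. Let $G$ be bounded, closed and convex. If $\mathcal E(r)$ is finite for all $r$, then each subset of diameter at most $4r$ is a finite union of sets of diameter at most $2r$, so $G$ is compact. Otherwise $\mathcal E(r)=\infty$ for some $r$. The preceding proof, applied to arbitrarily large finite sets $S$, then gives $N(r/800)=\infty$.

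## 5. Estimates of the Optimal Mean Square Convergence Rate

**Theorem 5.1.** *The estimates (1.6) hold for every compact convex $G$, every modulus $\phi$, every $\sigma>0$ and all $0<\varepsilon\le D$.*

**Proof.** The sum in (2.4) has at most $C\ln(1/\delta(\varepsilon))$ terms, each at most $V(\varepsilon)$. Apply Theorems 3.2 and 4.3. □

In the next three corollaries we assume that

$$\mathcal E(r)\asymp r^{-p}\quad\text{on }(0,D],\qquad p>0. \tag{5.1}$$

Here $\asymp$ means that the ratio lies between two positive constants. For example, the unit ball of the Sobolev space $W_2^s([0,1]^d)$, considered in $L_2$, has $p=d/s$.

**Corollary 5.2.** *Let (5.1) hold with $p\ne2$, and put*

$$n_*(\varepsilon)=\begin{cases}\varepsilon^{-p}\,\phi(\varepsilon)^{-2},&p<2,\\[2pt](\varepsilon\phi(\varepsilon))^{-1-p/2},&p>2.\end{cases}$$

*Then $N(\varepsilon/800)\ge c'n_*(\varepsilon)$ and $N(200\varepsilon)\le C'n_*(\varepsilon)$ for all moduli and all $0<\varepsilon\le D$. The constants $c',C'>0$ depend only on $G$ and $\sigma$.*

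**Proof.** Up to constants, the sum in (2.4) is geometric. Thus $V(\varepsilon)$ and $W(\varepsilon)$ both have order $\varepsilon^{1-p/2}$ if $p<2$, and order $\rho(\varepsilon)^{1-p/2}$ if $p>2$. Also $\sigma_\varepsilon^2\le\sigma^2+D^2$. □

Solving $n_*(\varepsilon)\asymp n$ gives the rates for linear and power moduli.

**Corollary 5.3.** *Let (5.1) hold with $p\ne2$, and let $\phi(t)=(1-q)t$ with $1/2\le q<1$. Then, uniformly in $q$ and $n\ge1$,*

$$R_n\asymp\min\left\{1,\ (1-q)^{-\max\{4/(2+p),\,1\}}\,n^{-2/(2+p)}\right\}.$$

**Corollary 5.4.** *Let (5.1) hold with $p\ne2$, and let the modulus equal $t^{2\nu-1}$ near zero, where $\nu>1$. Then, as $n\to\infty$,*

$$R_n\asymp\begin{cases}n^{-2/(4\nu-2+p)},&p<2,\\[2pt]n^{-2/(\nu(2+p))},&p>2.\end{cases}$$

For comparison, the mappings $Tx=qx+(1-q)v$, $v\in G$, give the estimation problem of [7], whose rate is $((1-q)^2n)^{-2/(2+p)}$. By Corollary 5.3, this family is as hard as the whole class when $p<2$. When $p>2$ and $n$ is large, the risk over the whole class is greater by a factor of order $(1-q)^{-(p-2)/(p+2)}$.

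We next obtain an exact order with no regularity assumption on the entropy. Write $a=\sum_ja_je_j$ in an orthonormal basis. As in [8], $G$ is *orthosymmetric* if it is invariant under changes of signs of the coordinates. It is *quadratically convex* if $\{(a_j^2):a\in G\}$ is convex. Ellipsoids and rectangles are examples. Put

$$Q(\varepsilon,\tau)=\sup\Big\{\sum_j\min(a_j^2,\tau|a_j|):a\in G,\ \|a\|\le\varepsilon\Big\}.$$

**Theorem 5.5.** *Let the compact convex set $G$ be orthosymmetric and quadratically convex, and let $\varepsilon>0$ satisfy $\varepsilon e_1\in G$. For every modulus, the equation*

$$Q(\varepsilon,\tau)=\varepsilon\phi(\varepsilon) \tag{5.2}$$

*has a root $\tau>0$, and every root satisfies*

$$N(\varepsilon/800)\ge c\,\sigma^2/\tau^2,\qquad N(200\varepsilon)\le C\sigma_\varepsilon^2/\tau^2.$$

**Proof.** The function $Q(\varepsilon,\cdot)$ is nondecreasing and $Q(\varepsilon,\lambda\tau)\le\lambda Q(\varepsilon,\tau)$ for $\lambda\ge1$, so it is continuous. By compactness it tends to zero as $\tau\to0$. Also $Q(\varepsilon,\tau)\ge\min(\varepsilon^2,\tau\varepsilon)$. Hence a root exists, and $\tau\le\phi(\varepsilon)$. We shall use that decreasing the absolute values of coordinates keeps a point in $G$.

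*Upper estimate.* We use a separate step-parameter for each coordinate, as is done for optimization over such sets in [20]. In the notation of Lemma 2.4, put

$$t=2^i\varepsilon,\qquad K=G\cap B(y,120t),\qquad\mathcal D=2G\cap B(0,120t),\qquad\tau'=2^i\tau/7200.$$

Split $h\in\mathcal D$ as $h'+h''$, where $h'$ keeps the coordinates with $|h_j|\le2^{i+1}\tau$. The point $2^{-i-1}h'\in G$ has coordinates bounded by $\tau$. Its squared norm is at most $\psi(\varepsilon)$, since otherwise a multiple of it would contradict (5.2).

The point $h''/(120\cdot2^i)\in G$ has norm at most $\varepsilon$, and its nonzero coordinates exceed $\tau/60$ in absolute value. So (5.2) gives $\sum_j|h_j''|\le7200\cdot2^i\psi(\varepsilon)/\tau$. Altogether,

$$\sum_j\min(h_j^2,\tau'|h_j|)\le5\cdot4^i\psi(\varepsilon)\le5\psi(t),\qquad h\in\mathcal D. \tag{5.3}$$

Let $\bar\sigma^2=\sigma^2+11t^2$ and $m=\lceil\bar\sigma^2/\tau'^2\rceil$. For finitely supported sequences $\alpha_j\ge0$, put

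$$\Phi(h,\alpha)=\sum_j\Big(\frac{h_j^2}{m\alpha_j+1/2}+\bar\sigma^2\alpha_j\Big).$$

Minimizing in each coordinate and using (5.3) gives $\inf_\alpha\Phi(h,\alpha)\le10\psi(t)$. The function $\Phi$ is convex in $\alpha$. It is affine and continuous in $(h_j^2)$, which ranges over a compact convex subset of $\ell_1$. Under these conditions Fan's minimax theorem [21] allows the exchange of $\inf_\alpha$ and $\max_h$. So some $\alpha$ satisfies $\Phi(h,\alpha)\le11\psi(t)$ for all $h\in\mathcal D$. In particular, $\alpha_j\le1/2$.

Starting from $z_1=y$, make $m$ steps of the process

$$x_k=Pr_Kz_k,\qquad z_{k+1}=z_k-\sum_j\alpha_j\big(\langle z_k-x_k,e_j\rangle+Y_k(e_j)\big)e_j.$$

Suppose that $x^*\in K$, so that $x^*-y\in\mathcal D$. On the span $L_\alpha$ of the $e_j$ with $\alpha_j>0$, put $|u|_\alpha^2=\sum_ju_j^2/\alpha_j$. For $s\in y+L_\alpha$ and $g_k=z_k-Tx_k$, condition (1.5) gives

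$$E\big[|z_{k+1}-s|_\alpha^2\mid\mathcal A_k\big]\le|z_k-s|_\alpha^2-2\langle g_k,z_k-s\rangle+\tfrac12\|g_k\|^2+\sigma^2\sum_j\alpha_j.$$

Apply (2.1) and sum over $k$. For $\kappa$ uniform in $\{1,\dots,m\}$,

$$E\psi(\|x_\kappa-x^*\|)\le\min_s\Big(\frac{|y-s|_\alpha^2}{m}+2\|s-x^*\|^2\Big)+\sigma^2\sum_j\alpha_j\le\Phi(x^*-y,\alpha)\le11\psi(t).$$

Thus $P(\|x_\kappa-x^*\|>20t)\le11/400<1/8$. Since $\tau\le\varepsilon$, we have $m\le C(4^{-i}\sigma^2+\varepsilon^2)/\tau^2$. Lemma 2.4 applies with $y'=x_\kappa$.

*Lower estimate.* Use the notation of Section 4, with $e=e_1$ and $\theta_0=0$. Let $n\le c_0\sigma^2/\tau^2$, where $c_0\le1/16$. If $\tau>\phi/4$, Lemma 4.2 applies with $L=\mathcal V=\{0\}$, $K=[0,\varepsilon/200]e$ and $\pi=1$.

Let $\tau\le\phi/4$. Choose a finitely supported $a\in G$ with $a_j\ge0$, $\|a\|\le\varepsilon$ and $\sum_j\min(a_j^2,\tau a_j)\ge3\psi/4$. The index $1$ contributes at most $\tau\varepsilon\le\psi/4$ to this sum. The indices with $a_j>4\tau/\delta$ contribute at most $\delta\|a\|^2/4\le\psi/4$. So the set $\mathcal J$ of the remaining indices with $a_j>0$ contributes at least $\psi/4$.

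Let $L$ be the span of the $e_j$, $j\in\mathcal J$. Let $A$ be diagonal with entries $A_j=\min(1,8\tau/a_j)\ge2\delta$. Put

$$K=\{te+u:\ u\in L,\ |t|\le\varepsilon/6,\ |\langle u,e_j\rangle|\le a_j/6\},\qquad\mathcal V=\{v\in L:\ v_j=\pm a_j/6,\ j\in\mathcal J\}.$$

Then $K\subset G$ and $\operatorname{diam}K\le\varepsilon/2$. The numbers $d_j=A_jv_j^2$ satisfy

$$\sum_jd_j\ge\psi/144,\qquad\sum_jd_j^2\le\tau^2\varepsilon^2/20. \tag{5.4}$$

Both $U_{v,0}$ and $U_{0,0}$ map $K$ into itself, so $T_{v,0}=T_{0,0}+Av$. Under $P_{v,0}$, therefore, the method is a function of its own randomness and of the variables $\xi_k(e_j)-\langle Av,e_j\rangle$.

Let $v$ be uniform on $\mathcal V$ and condition on these data. The signs of the $v_j$ remain independent. Let $\pi_j$ be the smaller of the conditional probabilities of the two signs. The $\pi_j$ are independent. The mean $E\pi_j$ is the optimal error in testing between two Gaussian means, so

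$$E\pi_j=P\Big(\mathcal N(0,1)>\frac{\sqrt n\,A_ja_j}{6\sigma}\Big)\ge P\big(\mathcal N(0,1)>\tfrac13\big)>\tfrac13.$$

Each $j$ with $\langle u_k,e_j\rangle v_j\le0$ contributes at least $d_j$ to $\|u_k-v\|_A^2$. Hence, for $\lambda>0$, Hoeffding's lemma gives

$$E\exp(-\lambda\|u_k-v\|_A^2)\le\prod_j\Big(\tfrac23+\tfrac13\exp(-\lambda d_j)\Big)\le\exp\Big(-\frac\lambda3\sum_jd_j+\frac{\lambda^2}8\sum_jd_j^2\Big).$$

The event $b_v(u_k)>0$ means that $\|u_k-v\|_A^2<\psi/900$, whereas $\frac13\sum_jd_j\ge\psi/432$. By (5.4), Markov's inequality and optimization in $\lambda$, this event has probability at most

$$\exp(-c\phi^2/\tau^2)\le\tau^2/(c\phi^2).$$

Thus (4.2) holds when $c_0$ is a small absolute constant. □

**Remark 5.6.** Both ends of (1.6) are attained by sets whose entropies have the same order. Let $a^{(k)}$, $k\ge0$, be the block of coordinates with $2^k\le j<2^{k+1}$, and put

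$$G_1=\Big\{a:\sum_k2^{k/2}\|a^{(k)}\|\le1\Big\},\qquad G_\infty=\Big\{a:\sup_k2^{k/2}\|a^{(k)}\|\le1\Big\}.$$

For every $k$, each set contains a $2^k$-dimensional ball of radius $2^{-k/2}$ and lies within $2^{(1-k)/2}$ of a subspace of dimension less than $2^k$. By comparison of volumes, both have $\mathcal E(r)\asymp r^{-2}$. Hence $V(\varepsilon)\asymp1$ for $\varepsilon\le1$.

For $G_1$ we have $W(\varepsilon)\le E\sup_k2^{-k/2}\|\gamma^{(k)}\|\le C$, where $\gamma$ has independent standard normal coordinates. Theorem 3.2 gives

$$N(200\varepsilon)\le C\sigma_\varepsilon^2/\psi(\varepsilon)^2.$$

The set $G_\infty$ satisfies the hypotheses of Theorem 5.5. Let $\varepsilon\le1$ and $\delta=\delta(\varepsilon)\le1/9$. In (5.2) use the point with $a_j=1/j$ for $2/\varepsilon^2\le j\le1/\psi(\varepsilon)$ and $a_j=0$ otherwise. This gives $\psi(\varepsilon)\ge\min(\tau,\psi(\varepsilon))\ln(1/(3\delta))$, whence $\tau\le2\psi(\varepsilon)/\ln(1/\delta)$. Consequently,

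$$N(\varepsilon/800)\ge c\,\sigma^2\ln^2(1/\delta)/\psi(\varepsilon)^2.$$

## 6. Stochastic Approximations for Nonexpansive Mappings

Let now $T:G\to G$ be a nonexpansive self-mapping. It has a fixed point, not necessarily unique, and we measure accuracy by the residual. Let $N_0(\eta)$ be the least number of observations with which some method guarantees $E\|\hat x-T\hat x\|^2\le\eta^2$ for all such $T$ and all errors satisfying (1.5).

**Theorem 6.1.** *For every compact convex $G$ and all $0<\eta\le D$,*

$$N_0(\eta/6)\ge\frac{\sigma^2\mathcal E(\eta)}{32\eta^2},\qquad N_0(C\eta)\le C(\sigma^2+D^2)\,\frac{\mathcal E(\eta)}{\eta^2}\,\ln^3\frac{2D}\eta.$$

*If (5.1) holds with any $p>0$, then $N_0(\eta)\asymp\eta^{-2-p}$ as $\eta\to0$.*

**Proof.** Take $\exp\mathcal E(\eta)$ points $s\in G$ with mutual distances in $[\eta,4\eta]$, and the constant mappings $T\equiv s$. Apply (2.7) with $\Delta=4\eta$ to the events $\|\hat x-s\|<\eta/2$. If $n\le\sigma^2\mathcal E(\eta)/(32\eta^2)$, their average probability is at most $2^{-1/4}$. Since $(1-2^{-1/4})/4>1/36$, the lower estimate follows.

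For the upper estimate we combine Theorem 3.2 with Allen-Zhu's recursive regularization [22]. Put $J=\lceil\log_2(D/\eta)\rceil$, $\lambda_J=2^{-J}$ and $\lambda_j=2^{-j-1}$ for $j<J$. Thus $\sum_{i=j}^J\lambda_i=2^{-j}$. Choose any $y_{J+1}\in G$, and let $z_{J+1}$ be a fixed point of $T$. For $j=J,\dots,0$ define

$$F_jx=Fx+\sum_{i=j}^J\lambda_i(x-y_{i+1}),\qquad T_j=I-\frac{F_j}{1+2^{-j}}.$$

The mapping $T_j$ is a convex combination of $T$ and constant mappings into $G$. Its Lipschitz constant is at most $1-2^{-j-1}$. Observations of $F$ yield observations of $I-T_j$ satisfying (1.5). Let $z_j$ be the fixed point of $T_j$.

Compute $y_j$ by Theorem 3.2, applied to $T_j$ with modulus $2^{-j-1}t$ and $\varepsilon_j=2^j\beta_j\eta$. The numbers $\beta_j>0$ are chosen below. If $\varepsilon_j>D$, take any $y_j\in G$ and make no observations. In both cases $\Delta_j=\|y_j-z_j\|$ satisfies $E\Delta_j^2\le(200\varepsilon_j)^2$. By (2.4), $W(\varepsilon)\le C\varepsilon\sqrt{\mathcal E(\rho(\varepsilon))}$. So stage $j$ uses at most

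$$C(\sigma^2+D^2)\,\frac{\mathcal E(2^{(j-1)/2}\beta_j\eta)}{\beta_j^2\eta^2} \tag{6.1}$$

observations.

The operator $F_j$ is strongly monotone with constant $2^{-j}\ge\lambda_j$, and $F_jz_{j+1}=\lambda_j(z_{j+1}-y_{j+1})$. Hence $\|z_j-z_{j+1}\|\le\Delta_{j+1}$, and $\|z_0-y_{i+1}\|\le2\sum_{l=1}^{i+1}\Delta_l$. Since $F_0z_0=0$,

$$\|Fy_0\|\le2\Delta_0+\sum_{i=0}^J\lambda_i\|z_0-y_{i+1}\|\le4\sum_{l=0}^{J+1}2^{-l}\Delta_l.$$

Here $2^{-J-1}\Delta_{J+1}\le\eta$. By Minkowski's inequality, $(E\|Fy_0\|^2)^{1/2}\le C\eta\,(1+\sum_j\beta_j)$.

Take $\beta_j=2\max\{2^{-j/2},(J+1)^{-1}\}$. Then $\sum_j\beta_j\le C$, and the argument of $\mathcal E$ in (6.1) is at least $\eta$. Summing (6.1) proves the general estimate.

Under (5.1), take instead $\beta_j=2^{-jp/(8+4p)}$. This sequence is summable, and (6.1) is at most a constant times $2^{-jp/4}\eta^{-2-p}$. Summation and the lower estimate give the last assertion. □

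**Remark 6.2.** Run the methods of Theorems 3.2 and 6.1 successively with accuracies $2^{-i}D$, $i=1,2,\dots$. The mean square errors, respectively residuals, are summable. Therefore the outputs converge almost surely to $x^*$ when $T\in C_\phi$. For a nonexpansive self-mapping, their residuals tend to zero almost surely. By compactness, so do their distances to the fixed point set.

## REFERENCES

[1] Ya. I. Alber and S. Guerre-Delabriere, "Principle of Weakly Contractive Maps in Hilbert Spaces," *Operator Theory: Advances and Applications*, Vol. 98, 1997, pp. 7-22.

[2] Ya. I. Alber, C. E. Chidume and J. Li, "Stochastic Approximation Method for Fixed Point Problems," *Applied Mathematics*, Vol. 3, 2012, pp. 2123-2132.

[3] M. Bravo and R. Cominetti, "Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds," arXiv:2208.04193.

[4] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, "Optimal Variance-Reduced Stochastic Approximation in Banach Spaces," arXiv:2201.08518.

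[5] J. Diakonikolas, "Solving Stochastic Fixed-Point Equations with High Probability," arXiv:2607.09097.

[6] Y. Shehu, "Adaptivity, Anchoring, and the Exact Oracle Complexity of Stochastic Fixed-Point Iterations," arXiv:2610.00295.

[7] M. Neykov, "On the Minimax Rate of the Gaussian Sequence Model under Bounded Convex Constraints," arXiv:2201.07329.

[8] D. L. Donoho, R. C. Liu and B. MacGibbon, "Minimax Risk over Hyperrectangles, and Implications," *Annals of Statistics*, Vol. 18, 1990, pp. 1416-1437.

[9] J. N. Tsitsiklis and B. Van Roy, "An Analysis of Temporal-Difference Learning with Function Approximation," *IEEE Transactions on Automatic Control*, Vol. 42, 1997, pp. 674-690.

[10] W. Mou, A. Pananjady and M. J. Wainwright, "Optimal Oracle Inequalities for Solving Projected Fixed-Point Equations," arXiv:2012.05299.

[11] Y. Duan, M. Wang and M. J. Wainwright, "Optimal Policy Evaluation Using Kernel-Based Temporal Difference Methods," arXiv:2109.12002.

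[12] A. Rakhlin and K. Sridharan, "Online Non-Parametric Regression," *Conference on Learning Theory*, 2014.

[13] M. Ledoux and M. Talagrand, "Probability in Banach Spaces," Springer, Berlin, 1991.

[14] M. Talagrand, "Upper and Lower Bounds for Stochastic Processes," Springer, Heidelberg, 2014.

[15] A. Juditsky and Yu. Nesterov, "Deterministic and Stochastic Primal-Dual Subgradient Algorithms for Uniformly Convex Minimization," *Stochastic Systems*, Vol. 4, 2014, pp. 44-80.

[16] A. S. Nemirovsky and D. B. Yudin, "Problem Complexity and Method Efficiency in Optimization," Wiley, New York, 1983.

[17] N. Cesa-Bianchi and G. Lugosi, "On Prediction of Individual Sequences," *Annals of Statistics*, Vol. 27, 1999, pp. 1865-1895.

[18] P. Gaillard and S. Gerchinovitz, "A Chaining Algorithm for Online Nonparametric Regression," *Conference on Learning Theory*, 2015.

[19] O. Catoni, "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, Vol. 48, 2012, pp. 1148-1185.

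[20] D. Levy and J. C. Duchi, "Necessary and Sufficient Geometries for Gradient Methods," *Advances in Neural Information Processing Systems*, Vol. 32, 2019.

[21] K. Fan, "Minimax Theorems," *Proceedings of the National Academy of Sciences of the USA*, Vol. 39, 1953, pp. 42-47.

[22] Z. Allen-Zhu, "How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD," *Advances in Neural Information Processing Systems*, Vol. 31, 2018.
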